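# A short derivation of the partial influence functions of projection-pursuit linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62H30, 62G35

*Keywords:* Projection-pursuit; Linear discriminant analysis; Partial influence function; Asymptotic variance

**Abstract.** Fisher's discriminant direction can be made robust by maximizing a distance between two projected groups, measured with univariate location and scale functionals. Pires and Branco (2010) found the partial influence functions of this direction and of four associated quantities. They assumed two spherical populations differing only in location, and equivariant, Fisher consistent univariate functionals that are twice continuously differentiable under point-mass contamination. This paper gives a short, self-contained proof of their theorem under the same conditions. The contaminated direction is shown to be exactly the normalization of $e+\kappa z$, where $e$ is the true direction, $z$ is the centred outlier and $\kappa$ is a scalar whose first-order behaviour can be read off. The proof needs no angular coordinates, no implicit differentiation and no linear system. It also shows that the influence functions exist, whichever maximizer is selected.

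## 1. Introduction

The linear discriminant of Fisher [8] is the projection along which two groups are farthest apart relative to their spread. Built from means and variances, it can be ruined by one bad observation. One remedy is to plug in robust estimators of multivariate location and scatter. Another, pointed out by Huber [10], is projection-pursuit (PP): Fisher's criterion is kept, and robust univariate estimators are applied to each projection. Chen and Muirhead [4] studied a version based on the median and the median absolute deviation, and Pires and Branco [12] treated general location and scale functionals.

The local robustness of such methods is described by the influence function [9] or, with several populations, by partial influence functions [11]. Croux and Dehon [5] derived influence functions for plug-in discrimination, and Prendergast and Smith [13] for the classical method with any number of groups. For PP methods they have been obtained for principal components by Croux and Ruiz-Gazen [6], for common principal components by Boente et al. [3], for functional data by Bali and Boente [2], and for maximum association by Alfons et al. [1].

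For PP discriminant analysis the main result is Theorem 1 of [12], and the proof given there is the only one we know. It parametrizes the unit sphere by angles, with a recursively defined Jacobian. The stationarity equation, Jacobian included, is differentiated with respect to the amount of contamination. The resulting identity is solved for the derivatives of the angles, which are then converted back to Cartesian form. For principal components, angles are avoided by a Lagrange condition [6,7], but that condition is again differentiated and the resulting linear equations are solved.

In the discriminant problem the stationarity equation need not be differentiated at all. For spherical groups the uncontaminated index is the restriction of a *linear* function to the sphere, and an outlier enters only through its projection. Hence the gradient of the contaminated index is everywhere a combination of two fixed vectors. A maximizer is parallel to its gradient, and normalizing that gradient gives the influence function.

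Two ingredients are borrowed. The reduction of all projections to one univariate distribution comes from [6] and is also used in [12]. Writing a maximizer on a sphere as its normalized gradient is familiar from fixed-point algorithms; see, for example, [7]. What is added here is the observation that this identity, applied to the linear form of the index, replaces the whole perturbation calculation.

Section 2 defines the functionals. Section 3 states the theorem, followed by the asymptotic variance that it implies when a von Mises expansion is assumed. Section 4 concludes. The proofs are in the Appendix and use no result from [12].

## 2. Description of the method

### 2.1. The two-group model

Let $e=(1,0,\dots,0)^T\in\mathbb R^m$ and $P=I_m-ee^T$. As in Theorem 1 of [12], we work at the central pair $\mathbf F^*=(F_1^*,F_2^*)$, in which $F_i^*$ has density

$$
g(\|x-\mu_i\|^2),\qquad \mu_i=\sigma_i\frac{\Delta}{2}\,e,\qquad \sigma_i=(-1)^{i+1},\qquad i=1,2. \tag{1}
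$$

Here $\Delta>0$ and $g:[0,\infty)\to[0,\infty)$ is continuous. Two elliptical populations of the same family, with distinct centres and common scatter, can be brought to this form by an affine map.

Let $Z$ have density $g(\|z\|^2)$. Its first coordinate has distribution function $F_0$ and density

$$
f_0(y)=\int_{\mathbb R^{m-1}}g(y^2+\|v\|^2)\,dv .
$$

By rotational invariance, $u^TZ\sim F_0$ for every unit vector $u$.

With prior probabilities $\pi_i$ and misclassification costs $C(i|j)$, all positive, put $c_1=C(2|1)\pi_1$, $c_2=C(1|2)\pi_2$ and $k=c_2/c_1$.

### 2.2. The projection-pursuit functionals

Let $T$ and $S$ be univariate functionals of location and scale. They are called equivariant if $T(b+cY)=b+cT(Y)$ and $S(b+cY)=|c|S(Y)$ for all real $b,c$. Fix weights $a_1,a_2>0$ with $a_1+a_2=1$. For distributions $H_1,H_2$ on $\mathbb R^m$ and a unit vector $u$, let $H_i^u$ be the law of $u^TX$ when $X\sim H_i$, and set

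$$
\begin{aligned}
D(u)&=T(H_1^u)-T(H_2^u),\\
M(u)&=T(H_1^u)+T(H_2^u),\\
V(u)&=a_1S^2(H_1^u)+a_2S^2(H_2^u).
\end{aligned}
$$

**Definition 1** ([12]). A PP discriminant direction $\hat\alpha_N$ is a maximizer of $D^2(u)/V(u)$ among the unit vectors with $D(u)>0$. With $D,M,V$ evaluated at $\hat\alpha_N$, the functionals for the norm of the discriminant vector, the cut-off and the Mahalanobis distance are

$$
\widehat{\|\alpha\|}=\frac DV,\qquad
\hat\alpha_{0N}=-\frac M2-\frac{\log k}{\widehat{\|\alpha\|}},\qquad
\hat\Delta=\frac{D}{\sqrt V}. \tag{2}
$$

The rule assigning $x$ to the first group when $\hat\alpha_N^Tx+\hat\alpha_{0N}>0$ has, under (1), total misclassification cost

$$
\widehat{TMC}=c_1F_0(-\hat\alpha_{0N}-\hat\alpha_N^T\mu_1)+c_2\bigl[1-F_0(-\hat\alpha_{0N}-\hat\alpha_N^T\mu_2)\bigr]. \tag{3}
$$

The corresponding estimators are obtained by taking $H_1,H_2$ to be the empirical distributions of two training samples.

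## 3. Theoretical properties

### 3.1. Partial influence functions

Let $\delta_x$ be the point mass at $x$. For a functional $W$ of two distributions, $PIF_i(x;W)$ is the right derivative of $W$ at $\varepsilon=0$ when $F_i^*$ is replaced by $(1-\varepsilon)F_i^*+\varepsilon\delta_x$ and the other group is left unchanged. Write

$$
t(\varepsilon,y)=T\bigl((1-\varepsilon)F_0+\varepsilon\delta_y\bigr),\qquad
s(\varepsilon,y)=S\bigl((1-\varepsilon)F_0+\varepsilon\delta_y\bigr).
$$

Subscripts on $t$ and $s$ denote partial derivatives, one-sided in $\varepsilon$ at $0$. The univariate influence functions are $IF_T(y)=t_\varepsilon(0,y)$ and $IF_S(y)=s_\varepsilon(0,y)$.

**Theorem 1** (Pires and Branco [12]). *Assume that*

- **(C1)** *the two groups follow model* (1);
- **(C2)** *$t$ and $s$ are twice continuously differentiable at every point $(0,y)$;*
- **(C3)** *$T$ and $S$ are equivariant and Fisher consistent, so that $T(F_0)=0$ and $S(F_0)=1$.*

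*Fix $i\in\{1,2\}$ and $x\in\mathbb R^m$, and put $z=x-\mu_i$, with first coordinate $z_1$. A PP direction exists for all sufficiently small $\varepsilon$ and, for any choice of it,*

$$
PIF_i(x;\hat\alpha_N)=w_i(z_1)\,Px,\qquad\text{where}\quad w_i(y)=\frac{\sigma_i}{\Delta}IF_T'(y)-a_iIF_S'(y), \tag{4}
$$

$$
PIF_i(x;\widehat{\|\alpha\|})=\sigma_iIF_T(z_1)-2a_i\Delta\,IF_S(z_1), \tag{5}
$$

$$
PIF_i(x;\hat\alpha_{0N})=-\frac12IF_T(z_1)+\frac{\log k}{\Delta^2}\,PIF_i(x;\widehat{\|\alpha\|}), \tag{6}
$$

$$
PIF_i(x;\hat\Delta)=\sigma_iIF_T(z_1)-a_i\Delta\,IF_S(z_1), \tag{7}
$$

$$
PIF_i(x;\widehat{TMC})=PIF_i(x;\hat\alpha_{0N})\left[c_2f_0\Bigl(\frac{\log k}{\Delta}+\frac\Delta2\Bigr)-c_1f_0\Bigl(\frac{\log k}{\Delta}-\frac\Delta2\Bigr)\right]. \tag{8}
$$

**Remarks.**

(1) Conditions (C1)–(C3) are those of [12], and (4)–(8) are formulas (31)–(35) there. Condition (C2) has its usual meaning: near $(0,y)$ the functions are continuously differentiable and have second partial derivatives, and these are continuous at $(0,y)$.

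(2) The calculation in [12] starts by differentiating the maximizer with respect to $\varepsilon$. Here its differentiability at $0$ is a conclusion, and its uniqueness for $\varepsilon>0$ is not needed.

(3) The proof gives an exact statement as well. For small $\varepsilon$, every PP direction lies in the span of $e$ and $x$; see (14). This explains why (4) is a multiple of $Px$ for every admissible $T$ and $S$.

(4) As a check, suppose that $F_0$ has unit variance and take the mean and standard deviation. Then $w_i(y)=\sigma_i/\Delta-a_iy$. The classical vector $\Sigma^{-1}(\mu_1-\mu_2)$ has partial influence function $\sigma_iz-a_i\Delta(zz^T-I_m)e$, and applying $P/\Delta$ to it reproduces (4).

### 3.2. Asymptotic distributions

The second theorem of [12] follows from (4). As in that paper, the negligibility of the von Mises remainder is a hypothesis.

**Theorem 2** (Pires and Branco [12]). *Let $m\ge2$, assume* (C1)–(C3), *and suppose that*

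$$
C_T=E\bigl[Z_2^2\,IF_T'(Z_1)^2\bigr],\qquad C_S=E\bigl[Z_2^2\,IF_S'(Z_1)^2\bigr]
$$

*are finite. Let $\hat\alpha_N$ be computed from independent random samples $x_{i1},\dots,x_{in_i}$ from $F_i^*$, $i=1,2$, with $n=n_1+n_2\to\infty$ and $n_i/n\to a_i$. If*

$$
\hat\alpha_N-e=\sum_{i=1}^2\frac1{n_i}\sum_{j=1}^{n_i}PIF_i(x_{ij};\hat\alpha_N)+o_P(n^{-1/2}), \tag{9}
$$

*then*

$$
\sqrt n\,(\hat\alpha_N-e)\xrightarrow{d}\mathcal N(0,\,CP),\qquad C=C_S+\frac{C_T}{a_1a_2\Delta^2}.
$$

## 4. Concluding remarks

Under (C1)–(C3), the partial influence functions of PP discriminant analysis follow from one gradient and one normalization. The argument works because the uncontaminated index has a linear extension off the sphere, whose gradient does not depend on the direction. The unknown maximizer therefore enters the gradient only through scalar factors, and only its limit is needed to evaluate them to first order.

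The scope is that of the original theorem. Functionals that violate (C2), such as the median and the median absolute deviation, are not covered, and neither are groups with unequal scatter.

## Appendix. Proofs

**Proof of Theorem 1.** Contaminate group $i$ at $x$ with mass $\varepsilon$. All limits are taken as $\varepsilon\downarrow0$.

*The index.* Along a unit vector $u$, the contaminated group projects to $(1-\varepsilon)F_0+\varepsilon\delta_{u^Tz}$ shifted by $u^T\mu_i$. The other group projects to $F_0$ shifted by $-u^T\mu_i$. By (C3),

$$
D=\Delta\,e^Tu+\sigma_it,\qquad M=t,\qquad V=1+a_i(s^2-1), \tag{10}
$$

where $t$ and $s$ are evaluated at $(\varepsilon,u^Tz)$. Use the right-hand sides of (10) to define $J_\varepsilon(u)=D/\sqrt V$ on the ball $\|u\|\le2$.

By (C2) and compactness, $t$ and $s$ are continuously differentiable on a rectangle $0\le\varepsilon\le\varepsilon_0$, $|y|\le2\|z\|+1$. Moreover, $t(0,y)=0$ and $s(0,y)=1$ for all $y$. Hence $J_\varepsilon$ is continuously differentiable for small $\varepsilon$, and it converges uniformly to $J_0(u)=\Delta e^Tu$.

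For small $\varepsilon$, therefore, $J_\varepsilon$ attains a positive maximum on the unit sphere, and its maximizers there are exactly the PP directions. At $\varepsilon=0$ the only one is $e$. Any choice $u_\varepsilon$ of them tends to $e$, because

$$
\Delta\,e^Tu_\varepsilon=J_\varepsilon(u_\varepsilon)+o(1)\ge J_\varepsilon(e)+o(1)=\Delta+o(1).
$$

From now on everything is evaluated at $u=u_\varepsilon$, so that $y=u_\varepsilon^Tz\to z_1$. The four functions $t$, $s-1$, $t_y$, $s_y$ vanish identically at $\varepsilon=0$. The mean value theorem in $\varepsilon$, together with (C2) and the equality of mixed partial derivatives, gives

$$
\frac t\varepsilon\to IF_T(z_1),\qquad
\frac{s-1}\varepsilon\to IF_S(z_1),\qquad
\frac{t_y}\varepsilon\to IF_T'(z_1),\qquad
\frac{s_y}\varepsilon\to IF_S'(z_1). \tag{11}
$$

*The direction.* By (10), $\nabla D=\Delta e+\sigma_it_yz$ and $\nabla V=2a_iss_yz$. Thus

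$$
\nabla J_\varepsilon=\frac{\Delta}{\sqrt V}\,(e+\kappa_\varepsilon z),\qquad
\kappa_\varepsilon=\frac{\sigma_i}{\Delta}\,t_y-a_i\,\frac{Ds}{\Delta V}\,s_y. \tag{12}
$$

Since $Ds/(\Delta V)\to1$, (11) yields

$$
\kappa_\varepsilon/\varepsilon\to w_i(z_1). \tag{13}
$$

At a maximum on the unit sphere the gradient is a multiple of the point itself. So $e+\kappa_\varepsilon z$ is a multiple of $u_\varepsilon$, and the multiple is positive for small $\varepsilon$ because both vectors tend to $e$. Consequently

$$
u_\varepsilon=\frac{e+\kappa_\varepsilon z}{\|e+\kappa_\varepsilon z\|}=e+\kappa_\varepsilon Pz+O(\kappa_\varepsilon^2). \tag{14}
$$

As $Pz=Px$, (13) and (14) prove (4).

*The other functionals.* By (14), $e^Tu_\varepsilon=1+O(\varepsilon^2)$. Then (10) and (11) give, up to terms $o(\varepsilon)$,

$$
D=\Delta+\varepsilon\sigma_iIF_T(z_1),\qquad M=\varepsilon\,IF_T(z_1),\qquad V=1+2\varepsilon a_iIF_S(z_1).
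$$

Substitution in (2) gives (5), (6) and (7). The two arguments of $F_0$ in (3) are then

$$
\frac{\log k}{\Delta}\mp\frac\Delta2-\varepsilon\,PIF_i(x;\hat\alpha_{0N})+o(\varepsilon),
$$

and (8) follows because $F_0'=f_0$ everywhere.

To justify this last fact, it suffices to check that $f_0$ is continuous. For $m=1$, $f_0(y)=g(y^2)$. For $m\ge2$, $f_0(y)$ is a constant times $\int_0^\infty g(y^2+r^2)r^{m-2}dr$, and the integral over $[0,R]$ is continuous in $y$. For $r\ge R\ge1$, the substitution $\rho^2=y^2+r^2$ gives $r^{m-2}dr=r^{m-3}\rho\,d\rho\le\rho^{m-1}d\rho$. The remaining integral is thus at most $\int_R^\infty g(\rho^2)\rho^{m-1}d\rho$. This bound is free of $y$ and tends to $0$ as $R\to\infty$, since $g(\|z\|^2)$ is integrable. $\square$

**Proof of Theorem 2.** By (4), each summand of group $i$ in (9) is distributed as $w_i(Z_1)PZ$, which is square integrable. The law of $Z$ is invariant under sign changes and permutations of $Z_2,\dots,Z_m$. Hence this vector has mean zero and covariance $v_iP$, where

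$$
v_i=E\bigl[Z_2^2w_i(Z_1)^2\bigr]=\frac{C_T}{\Delta^2}-\frac{2\sigma_ia_i}{\Delta}B+a_i^2C_S,\qquad
B=E\bigl[Z_2^2\,IF_T'(Z_1)\,IF_S'(Z_1)\bigr].
$$

The central limit theorem for the two independent samples and Slutsky's lemma give a centred normal limit with covariance $(v_1/a_1+v_2/a_2)P$. The terms in $B$ cancel because $\sigma_1+\sigma_2=0$. Since $a_1+a_2=1$, what remains is $CP$. $\square$
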